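# The Rank of the Dynamics Sets the Limits of Sparse Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran et al. (2025) learn a near-optimal policy in an $s$-sparse linear MDP from corrupted offline data. They assume that the data cover an optimal policy in every $2s$-sparse direction, and their algorithm searches over supports. We determine how far the order $2s$ and the search can be reduced. Both are governed by $q$, the rank deficiency of the map from the $s$ relevant features to the expected reward and next-state statistics.

Coverage of order $s+q$ is insufficient for every learner, even with unlimited clean data. At order $s+q+1$, an actor-critic method attains the gap $\tilde O(H^2\sqrt{\kappa L}\,(N^{-1/4}+\sqrt\epsilon))$ in $d^{q}\cdot\mathrm{poly}$ time, where $L$ measures the conditioning of the map. At that order, the term $\sqrt{\kappa L\epsilon}$ is minimax optimal for fixed horizon and small $\epsilon$, and time $d^{\Omega(q)}$ is necessary under the randomised Exponential Time Hypothesis. In particular, full-rank dynamics allow polynomial-time learning from coverage of order $s+1$, with no eigenvalue condition on the data.

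## 1 INTRODUCTION

In sparse offline reinforcement learning (RL), the learner receives $N$ logged trajectories of length $H$ and a dictionary of $d\gg N$ features. Only $s$ unknown features affect the rewards and transitions. An adversary may have replaced an $\epsilon$ fraction of the trajectories.

Tran et al. (2025) gave the first guarantees for this problem when the data cover only an optimal policy, with relative condition number $\kappa$. Not knowing the support costs them in two ways. Coverage must hold on all sets of $2s$ features, and the critic must solve an $\ell_0$-constrained problem. They leave polynomial time open and suggest that it may require further assumptions on the data distribution.

Both costs are familiar from sparse regression with one response. A logged transition, however, supplies many responses: every function of the next state has a conditional mean supported on the same $s$ features. This leads to our question.

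*What order of coverage, and how much computation, does sparse offline RL need once the whole transition is used?*

Suppose the available responses have rank $s-q$ and conditioning $L$ (Assumption 3). Our answers are as follows.

1. **The coverage threshold is exactly $s+q+1$.** At order $s+q$, every learner can be forced to have gap $\Omega(H)$ on clean data, with $\kappa=O(s^3)$ (Theorem 1). One more order suffices (Theorem 4).

2. **Corruption costs $\sqrt{\kappa L\epsilon}$ at the threshold.** For fixed $H$ and small $\epsilon$, our upper and lower bounds match up to constants independent of $s$, $q$ and $d$ (Theorems 2 and 4). The dependence on $L$ persists through order $2s-2$.

3. **The exponent of the running time is $\Theta(q)$.** Our algorithm enumerates sets of $q$ features and otherwise solves convex programs. Time $d^{\Omega(q)}$ is necessary under the randomised Exponential Time Hypothesis (ETH) (Theorem 3).

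For $q=0$ and $L=O(s)$, the algorithm takes polynomial time, needs about half the coverage order of Tran et al., and improves both of their single-policy bounds. Complete proofs are in the Appendix.

### 1.1 Related works

| Result | Coverage order | Suboptimality gap | Computation |
|---|---|---|---|
| Tran et al., `SRLE2` | $2s$ | $\tilde O(H^3\sqrt{\kappa}(s^{3/4}N^{-1/4}+\sqrt{s\epsilon}))$ | $\ell_0$ oracle and critic |
| Tran et al., `SRLE3` | $2s$ | $\tilde O(H^3\sqrt{\kappa s}(N^{-1/4}+\epsilon^{1/4}))$ | $\ell_0$ critic |
| **Theorem 1** | $s+q$ | $\Omega(H\min\{1,\sqrt{\kappa/s^3}\})$ at $\epsilon=0$ | unrestricted |
| **Theorem 2** | $s+q+1$ | $\Omega(\sqrt{H\kappa L\epsilon})$ for small $\epsilon$ | unrestricted |
| **Theorem 3** | $s+q+1$ | $\Omega(1)$ under ETH | $d^{o(q)}\mathrm{poly}(\kappa)$ |
| **Theorem 4** | $s+q+1$ | $\tilde O(H^2\sqrt{\kappa L}(N^{-1/4}+\sqrt\epsilon))$ | $d^q\cdot\mathrm{poly}$ |

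*Table 1: Results under the normalisation of Tran et al. ($B=1$ below). Their bounds do not use Assumption 3.*

**Offline RL and corruption.** Our algorithm follows the pessimistic actor-critic scheme of Zanette et al. (2021) and Xie et al. (2021). Its residual test is in the style of Antos et al. (2008). Zhang et al. (2022) and Ye et al. (2023) study corruption with sample sizes polynomial in $d$.

**Sparse linear MDPs.** Hao et al. (2021) already select features by predicting next-state features. Their group Lasso needs a restricted eigenvalue condition and a minimum signal strength, and they use it for policy evaluation. Golowich et al. (2024) obtain efficient algorithms with online access.

**Joint sparse recovery.** The role of rank comes from this literature. Jointly $s$-sparse signals of rank $s-q$ are identifiable from noiseless measurements exactly when every $s+q+1$ columns of the design are independent (Chen and Huo, 2006; Davies and Eldar, 2012). At full rank, MUSIC finds the support by testing which columns lie in the span of the responses (Feng and Bresler, 1996). Davies and Eldar also describe the search over $q$ additional columns, and their necessity argument is the linear algebra behind Theorem 1. Lee et al. (2012) treat noise under restricted isometry conditions.

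These works recover the support. Under single-policy coverage the support need not be identifiable, and a span test may retain all $d$ features. Proposition 2 shows that the test is useful even then, with a loss that Theorem 2 proves optimal.

**Techniques.** We use Maurey's sampling argument (Pisier, 1981), coordinate sampling within multiplicative weights (Grigoriadis and Khachiyan, 1995), and the two-point method for contamination (Chen et al., 2018). Proposition 2 is related to the sparse-to-dense transfer principle of Oliveira (2016). Theorem 3 uses the variable-grouping device of Pătraşcu and Williams (2010). Hardness results for variable selection, such as that of Foster et al. (2015), require a sparse output, whereas Theorem 3 does not.

## 2 PRELIMINARIES

**Notations.** We write $e_j$ for the coordinate vectors and $\|z\|_\Sigma^2=z^\top\Sigma z$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The symbol $c_0$ denotes a positive absolute constant.

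**General MDPs.** An MDP has states $\mathcal X$, finitely many actions $\mathcal A$, horizon $H$, initial state $x_1$, kernels $P_h$, and rewards $R_h\in[0,1]$ with means $r_h$. A learner outputs a Markov policy, or a mixture of Markov policies sampled once per episode. Its gap is $\mathrm{SubOpt}(\hat\pi)=V_1^{\star}(x_1)-V_1^{\hat\pi}(x_1)$.

**Assumption 1 (Sparse linear MDP).** For a known map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$,
$$P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h\rangle,\qquad r_h(x,a)=\langle\phi(x,a),\theta_h\rangle .$$
The vector of signed measures $\mu_h$ and the vector $\theta_h$ vanish outside a set $S$ of size $s$. Writing $\mu_h(V)=\int V\,d\mu_h$, we have $\|\theta_h\|_1\le B$ and $\|\mu_h(V)\|_1\le B\|V\|_\infty$, where $B\ge1$.

Tran et al. state the normalisation $\|\mu_h(\mathcal X)\|_1\le1$ and use it in the form above with $B=1$. All our lower bounds have $B=1$.

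**Offline data set.** An unknown behaviour policy generates $N$ independent trajectories, each including its final state $x_{H+1}$. An adversary inspects them and replaces at most $\epsilon N$. We clip recorded rewards to $[0,1]$.

Let $\mathbb E$ denote expectation over a clean trajectory and $\widehat{\mathbb E}$ the average over the corrupted data. Put $\phi_h=\phi(x_h,a_h)$ and $\Sigma_h=\mathbb E[\phi_h\phi_h^\top]$. Define $\Sigma_{\star,h}$ in the same way under $\pi_\star$.

**Assumption 2 (Single-policy concentrability of order $k$).** For some $\kappa\ge1$ and some optimal Markov policy $\pi_\star$,
$$\|z\|_{\Sigma_{\star,h}}^2\le\kappa\|z\|_{\Sigma_h}^2\qquad\text{for all }h\text{ and all }\|z\|_0\le k.$$

The assumption of Tran et al. is the case $k=2s$.

**Responses.** Fix known functions $\psi_1,\dots,\psi_m:\mathcal X\to[-1,1]$, called *probes*, with $\psi_1\equiv1$. Define
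$$Y_h=(R_h,\psi_1(x_{h+1}),\dots,\psi_m(x_{h+1})),\qquad W_h=[\theta_h,\mu_h(\psi_1),\dots,\mu_h(\psi_m)].$$
Then $\mathbb E[Y_h\mid x_h,a_h]=W_h^\top\phi_h$, and the rows of $W_h$ outside $S$ vanish.

**Assumption 3 (Rank deficiency $q$, conditioning $L\ge1$).** There is $J_\star\subseteq S$ with $|J_\star|\le q$ such that, for every $h$ and $j\in S$, one can write
$$e_j=W_hc+b,\qquad \operatorname{supp}(b)\subseteq J_\star,\qquad \|c\|_1+\|b\|_1\le L .$$

This condition does not involve the data distribution. It always holds with $q=s$ and $L=1$. In a time-homogeneous MDP, the least $q$ for which it holds with some $L$ is $s-\operatorname{rank}W$. Three examples illustrate it.

- If $\mathcal X$ is finite and the probes are state indicators, then $q=0$ whenever the measures $(\mu_{h,j})_{j\in S}$ are linearly independent.
- Suppose each $j\in S$ has a set, whose indicator is a probe, with mass at least $\gamma\in(0,1]$ under $\mu_{h,j}$ and mass zero under the other measures. Then $q=0$ and $L=1/\gamma$.
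- If the transitions use only a constant feature, as in a contextual bandit, then $q\ge s-2$.

The next-state features $\phi_j(\cdot,a)$ are always available as probes. Our statistical bound depends on $m$ only through $\log m$.

## 3 SCREENING FEATURES WITH THE DYNAMICS

Fix $\delta\in(0,1)$ and set
$$\ell=\log\frac{6H|\mathcal A|(2d+m+1)^2}{\delta},\qquad \alpha=6\epsilon+\frac{61\,\ell}{\sqrt N}.$$

### 3.1 The Screening Test

Let $J\subseteq[d]$ with $|J|\le q$ be a guess for $J_\star$. We keep feature $j$ at stage $h$ if some $c$, and some $b$ supported on $J$, satisfy
$$\|c\|_1+\|b\|_1\le L,\qquad \Big\|\widehat{\mathbb E}\big[\phi_h\big(\langle\phi_h,e_j-b\rangle-\langle Y_h,c\rangle\big)\big]\Big\|_\infty\le2L\alpha. \tag{1}$$
Let $K_h(J)$ be the set of kept features. Test (1) is a linear program. It is the MUSIC span test written with the constraint of the Dantzig selector (Candès and Tao, 2007).

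**Proposition 1.** Under Assumptions 1 and 3, with probability at least $1-\delta/3$, the following hold for every $h$.

(a) $S\subseteq K_h(J_\star)$.

(b) For every $J$ and $j\in K_h(J)\cup S$, there is a vector $\bar e_j$ supported on $S\cup J$ with $\|\Sigma_h(e_j-\bar e_j)\|_\infty\le4L\alpha$.

### 3.2 From Sparse Coverage to Dense Coverage

The set $K_h(J)$ may be large, and for a wrong guess $J$ it may omit relevant features. Nevertheless, coverage extends to all vectors supported on it.

**Proposition 2.** Suppose also that Assumption 2 holds with $k=s+q+1$. On the event of Proposition 1, for all $h$, all $|J|\le q$, and all $z$ supported on $K_h(J)\cup S$,
$$\|z\|_{\Sigma_{\star,h}}^2\le\kappa\big(\|z\|_{\Sigma_h}^2+16L\alpha\|z\|_1^2\big).$$

On the data, the kept features nearly lie in a space of dimension at most $s+q$. By Carathéodory's theorem, $z$ is an average of $(s+q+1)$-sparse vectors that the data can barely distinguish from $z$. Assumption 2 applies to each of them.

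## 4 WHAT NO LEARNER CAN ACHIEVE

The MDPs in this section are finite and time-homogeneous, with two actions and $B=1$. The learner may know the behaviour policy and all problem parameters. It sees the states themselves, so additional probes cannot help.

### 4.1 Lower Bound on the Coverage Order

**Theorem 1.** Let $0\le q\le s-2$, $H\ge2$, $\kappa\ge4$, $L\ge20s$ and $d\ge2s+1$. There are two MDPs with common features and probes that satisfy Assumptions 1–3 with $k=s+q$ and have the following property. For every $N$ and every learner given clean data, in one of the two MDPs,
$$\mathrm{SubOpt}(\hat\pi)\ge c_0H\min\big\{1,\sqrt{\kappa/s^3}\big\} \tag{2}$$
with probability at least $1/2$.

Taking $q=s-2$ shows that, with no condition on the dynamics, the order $2s$ of Tran et al. can be lowered by at most one. The construction gives two further limits on their result.

**Corollary 1.** For $s\ge2$ and the same $H,\kappa,d$, the conclusion of Theorem 1 also holds in each of these settings.

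(a) One MDP is $s$-sparse, the other is $(s+2)$-sparse, and each satisfies Assumption 2 at twice its own sparsity.

(b) Both MDPs have $q=0$, $L=2s$ and $k=2s-2$, but the learner sees a state $x$ only through $\phi(x,\cdot)$.

By (a), no learner attains their guarantee simultaneously for all sparsity levels. By (b), a sharper analysis of their algorithms cannot give Theorem 4.

### 4.2 Lower Bound under Corruption

**Theorem 2.** Take the parameters of Theorem 1, let $\epsilon>0$, and let $k=s+q+p\le2s-2$ with $p\ge1$. There are two MDPs with common features and probes that satisfy Assumptions 1–3 and have the following property. For every $N$ and every learner, in one of the two MDPs an adversary can force
$$\mathrm{SubOpt}(\hat\pi)\ge c_0\min\Big\{\sqrt{H\kappa L\epsilon/p^3},\ H\sqrt{\kappa/s^3},\ H\Big\}$$
with probability at least $3/8$.

The construction gives $p$ relevant features a twin each. The twins differ only on rare states, which is enough to raise the coverage order by $p$. A visit to a rare state changes the next-state law by only $1/L$ in total variation. The adversary can therefore hide about $L\epsilon$ such visits per trajectory.

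### 4.3 Lower Bound on the Running Time

Randomised ETH asserts that, for some $\beta'>0$, no bounded-error algorithm decides $n$-variable 3-SAT in time $O(2^{\beta' n})$.

**Theorem 3.** Under randomised ETH there is an absolute constant $\beta>0$ with the following property. Fix $q\ge1/\beta$ and $s\ge q+2$. Consider MDPs satisfying Assumptions 1–3 with $H=2$, $L=20s$ and $k=s+q+1$, whose features and probes are given as tables. No learner running in time $d^{\beta q}\,\mathrm{poly}(\kappa)$ achieves $\mathrm{SubOpt}(\hat\pi)<1/128$ with probability at least $2/3$ on all of them.

The learner may draw as many clean trajectories as its time allows. Its running time includes sampling an action from $\hat\pi$.

**Remark.** The hard instances have $\kappa=\mathrm{polylog}(d)$. By Theorem 4, $\mathrm{polylog}(d)$ trajectories suffice to solve them, so the obstruction is purely computational.

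## 5 SCREENED ACTOR-CRITIC METHODS

Proposition 2 lets us replace the critic's $\ell_0$ constraint by a support restriction, which is convex. Set
$$\Lambda=BH,\qquad D=3B^2H,\qquad T=\lceil\sqrt N\rceil,\qquad \eta=\sqrt{2\ell/T}.$$
For a policy $\pi$, let $\phi_h^\pi(x)=\sum_a\pi_h(a\mid x)\phi(x,a)$. With $w_{H+1}=0$ and $\phi^\pi_{H+1}=0$, define
$$\Delta_h^\pi(w)=\frac{\langle\phi_h,w_h\rangle-R_h-\langle\phi_{h+1}^\pi(x_{h+1}),w_{h+1}\rangle}{D},\qquad F_h^\pi(w,g)=2\langle\phi_h,g\rangle\Delta_h^\pi(w)-\langle\phi_h,g\rangle^2 .$$

**Optimisation problem (screened critic).**
$$\begin{aligned}\min_{|J|\le q}\ \min_{w_1,\dots,w_H}\quad&\langle\phi_1^\pi(x_1),w_1\rangle\\ \text{s.t. for all }h,\quad&\operatorname{supp}(w_h)\subseteq K_h(J),\quad\|w_h\|_1\le\Lambda,\\&\max_{\|g\|_1\le1}\widehat{\mathbb E}F_h^\pi(w,g)\le2\alpha.\end{aligned}\tag{3}$$

**Algorithm 1: Screened Actor-Critic**

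1. Compute the sets $K_h(J)$, and set $\upsilon_{1,h}=0$ for all $h$.
2. For $t=1,\dots,T$:
   - Let $\pi_{t,h}(a\mid x)\propto\exp\langle\phi(x,a),\upsilon_{t,h}\rangle$.
   - *Critic:* let $w_t$ solve (3) for $\pi_t$. Take $w_t=0$ if (3) is infeasible.
   - *Actor:* for each $h$, draw $\tilde w_{t,h}=\operatorname{sign}(w_{t,h,j})e_j$ with probability $|w_{t,h,j}|/\Lambda$, and $\tilde w_{t,h}=0$ with the remaining probability. Set $\upsilon_{t+1,h}=\upsilon_{t,h}+\eta\tilde w_{t,h}$.
3. Output the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

**Remark (Why the actor samples one coordinate).** The iterates depend on the data. Splitting the sample does not remove this dependence, because the adversary sees every part. Coordinate sampling confines each stage policy to a fixed class of size at most $(2d+1)^T$, over which we take a union bound.

**Theorem 4.** Suppose Assumptions 1–3 hold with $k=s+q+1$. With probability at least $1-\delta$, Algorithm 1 satisfies
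$$\mathrm{SubOpt}(\hat\pi)\le15B^2H^2\sqrt{\kappa L\Big(6\epsilon+\frac{61\,\ell}{\sqrt N}\Big)}.$$
It runs in time $(d+1)^q\,\mathrm{poly}(d,m,N,H,|\mathcal A|)$ and uses neither $s$ nor $\kappa$.

*Proof sketch.* The true action-value weights of each $\pi_t$ are feasible for $J=J_\star$, so the critic is pessimistic. Whichever $J$ it selects, its Bellman error is small on the data and supported on $K_h(J)\cup S$. Proposition 2 transfers this error to $\pi_\star$. The regret bound for exponential weights completes the argument. ∎

Now fix $H\ge2$ and take $B=1$, $\kappa\ge4$, $q\le s-3$, $L\ge20s$ and $\epsilon\le1/(L\max\{\kappa,s^3\})$. By Theorems 2 and 4, the minimax gap at order $s+q+1$, as $N\to\infty$, is
$$\Theta\big(\sqrt{\kappa L\epsilon}\big).$$
For $L=20s$ this is $\Theta(\sqrt{\kappa s\epsilon})$. At that conditioning, the corruption rate that Tran et al. obtain at order $2s$ remains attainable at the smallest possible order, and there it is optimal.

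## 6 CONCLUSION

The rank deficiency $q$ fixes the coverage order $s+q+1$ and the time exponent $\Theta(q)$ of sparse offline RL. The order $2s$ and a search over $d^{\Theta(s)}$ supports are essentially necessary when transitions are uninformative. Neither is needed at full rank.

Our bounds do not match in $H$ or in the factor $p^{3/2}$ of Theorem 2, and we do not claim that $N^{-1/4}$ is optimal. The algorithm takes $q$, $L$, $B$ and $\epsilon$ as inputs. It also uses one set $J_\star$ for all stages, which is no restriction for time-homogeneous MDPs or when $q=0$.

# Appendix

## A Proof of Section 3

### A.1 Proof of Proposition 1

The matrices $\phi_h\phi_h^\top$ and $\phi_hY_h^\top$, for $h\le H$, have $Hd(d+m+1)$ entries in total, all in $[-1,1]$. Corruption moves the average of each entry by at most $2\epsilon$. By Hoeffding's inequality, with probability at least $1-\delta/3$, all corrupted averages are within $2\epsilon+\sqrt{2\ell/N}\le\alpha$ of their means.

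We have $\mathbb E[\phi_hY_h^\top]=\Sigma_hW_h$ and $\|e_j-b\|_1+\|c\|_1\le2L$. Hence the vector in (1) is within $2L\alpha$ of $\Sigma_h(e_j-b-W_hc)$ in $\ell_\infty$, uniformly over admissible $(j,b,c)$.

For (a), use the pair $(b,c)$ from Assumption 3. For (b), take $\bar e_j=e_j$ if $j\in S$. Otherwise take $\bar e_j=b+W_hc$ for a pair satisfying (1). ∎

### A.2 Proof of Proposition 2

Assume $\|z\|_1=1$. Let $I=\operatorname{supp}(z)$ and $\sigma_j=\operatorname{sign}(z_j)$. The polytope
$$\Big\{\lambda\in\mathbb R_{\ge0}^I:\ \sum_j\lambda_j=1,\ \ \sum_j\lambda_j\sigma_j\bar e_j=\sum_jz_j\bar e_j\Big\}$$
contains $(|z_j|)_{j\in I}$. It has at most $s+q+1$ nontrivial equality constraints, so each vertex has at most $s+q+1$ nonzero entries.

Write $(|z_j|)_j$ as a convex combination of vertices and restore the signs. This gives a random vector $\tilde z$ with mean $z$ that always satisfies
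$$\|\tilde z\|_0\le s+q+1,\qquad\|\tilde z\|_1=1,\qquad\sum_j(\tilde z_j-z_j)\bar e_j=0 .$$
Put $y=\tilde z-z$. Then $\Sigma_hy=\sum_jy_j\Sigma_h(e_j-\bar e_j)$, so
$$\|y\|_{\Sigma_h}^2\le\|y\|_1\|\Sigma_hy\|_\infty\le4L\alpha\|y\|_1^2\le16L\alpha .$$
By Jensen's inequality, Assumption 2, and the fact that $y$ has mean zero,
$$\|z\|_{\Sigma_{\star,h}}^2\le\mathbb E_{\tilde z}\|\tilde z\|_{\Sigma_{\star,h}}^2\le\kappa\,\mathbb E_{\tilde z}\|\tilde z\|_{\Sigma_h}^2\le\kappa\big(\|z\|_{\Sigma_h}^2+16L\alpha\big).\qquad∎$$

## B Proof of Section 4

### B.1 A Family of MDPs

Coordinate $0$ is a constant feature. The ingredients are:

- a finitely supported law $\mathcal F$ on vectors $f\in[-1,1]^d$ with $f_0=1$, with mean $\bar f$;
- a vector $v$ with $v_0=0$ and $\bar f+v\in[-1,1]^d$;
- a set $C$ of *channels*, where channel $i$ has strength $\gamma_i\in(0,1/2]$ and reads its own coordinate $j(i)\ne0$;
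- a vector $\theta$ with $\|\theta-\frac12e_0\|_1\le3/8$.

Apart from $x_1$, a state consists of a *context* and a *signal*. The context is either the symbol "decision" or a vector in the support of $\mathcal F$. The signal is a pair $(i,\sigma)\in C\times\{\pm1\}$.

The actions are *safe* and *risky*. At context $f$ both have feature $f$, and at $x_1$ both have feature $\bar f$. At the decision context, safe has feature $\bar f$ and risky has feature $\bar f+v$. Rewards are Bernoulli with mean $\langle\phi,\theta\rangle$, independently of the next state. The behaviour policy always plays safe.

Let $\mu_0$ be the following law. The context is "decision" with probability $1/2$ and is otherwise drawn from $\mathcal F$. The signal is independent and uniform. For a state $x'$ with signal $(i,\sigma)$, set
$$P(x'\mid x,a)=\mu_0(x')\big(1+\gamma_i\sigma\,\phi_{j(i)}(x,a)\big).$$
If $C$ is empty, there is no signal and $P=\mu_0$.

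The probes are the constant $1$ and, for $i\in C$, the function $\psi^i$ that equals $\sigma$ on channel $i$ and zero elsewhere. Write $\|z\|_{\mathcal F}^2=\mathbb E_{f\sim\mathcal F}\langle f,z\rangle^2$. Let $\rho(\pi)$ be the probability that $\pi$ plays risky at the decision context when the stage is uniform on $\{2,\dots,H\}$ and the signal is uniform.

**Lemma 1.** Let $H\ge2$, $\kappa\ge4$ and $\tau>0$.

(a) Assumption 1 holds with $B=1$ for any support containing $0$, $\operatorname{supp}(\theta)$ and the coordinates $j(i)$. Moreover $\mu(1)=e_0$ and $\mu(\psi^i)=(\gamma_i/|C|)e_{j(i)}$.

(b) If $\langle v,\theta\rangle=-\tau/8$, then $\mathrm{SubOpt}(\pi)\ge H\tau\rho(\pi)/64$. Assumption 2 holds at every order.

(c) If $\langle v,\theta\rangle=\tau/8$, then $\mathrm{SubOpt}(\pi)\ge H\tau(1-\rho(\pi))/64$. Assumption 2 holds at order $k$ provided that
$$\langle v,z\rangle^2\le\tfrac\kappa4\|z\|_{\mathcal F}^2\qquad\text{whenever }\|z\|_0\le k. \tag{4}$$

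*Proof.* (a) Let $\mu_{j(i)}$ have density $\gamma_i\psi^i$ with respect to $\mu_0$. For every choice of signs, $\mu_0+\sum_i\pm\mu_{j(i)}$ is a probability measure. The norm $\|\mu(V)\|_1$ is the integral of $V$ or $-V$ against one of these measures, so it is at most $\|V\|_\infty$. The other claims follow directly from the definitions.

(b, c) The law of the next context does not depend on the past, and mean rewards do not depend on the signal. Thus always playing safe is optimal in (b), and always playing risky is optimal in (c). Each wrong decision costs $\tau/8$. At every stage $h\ge2$, the state law dominates $\mu_0/2$, and $\mu_0$ gives the decision context mass $1/2$. Since $H-1\ge H/2$, both gap bounds follow.

In (b) the behaviour policy is optimal, so $\Sigma_{\star,h}=\Sigma_h$. In (c) the two matrices agree at $h=1$. For $h\ge2$ we have $\|z\|_{\Sigma_h}^2=\frac12\|z\|_{\mathcal F}^2+\frac12\langle\bar f,z\rangle^2$, and (4) gives
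$$\|z\|_{\Sigma_{\star,h}}^2=\tfrac12\|z\|_{\mathcal F}^2+\tfrac12\langle\bar f+v,z\rangle^2\le2\|z\|_{\Sigma_h}^2+\langle v,z\rangle^2\le(2+\tfrac\kappa2)\|z\|_{\Sigma_h}^2 .$$
Finally, $2+\kappa/2\le\kappa$. ∎

### B.2 Proof of Theorems 1 and 2

Let $k=s+q+p\le2s-2$. Theorem 1 is the case $p=0$.

**Coordinates.** Besides coordinate $0$, take disjoint sets $C,U,U'$ with $|C|=s-q-2$ and $|U|=|U'|=q+1$. Fix $u\in U$, $u'\in U'$, and $C_1\subseteq C$ of size $p$. Give each $i\in C_1$ a new twin coordinate $i'$. This uses $k+1$ coordinates. All further features are identically zero, and we ignore them.

Define weights
$$\omega_0=\frac1{3s},\qquad\omega_u=\omega_{u'}=1,\qquad\omega_i=\omega_{i'}=\frac1p\ \ (i\in C_1),\qquad\omega_i=\frac1s\ \text{ otherwise}.$$
Set
$$\zeta=\min\Big\{\frac1{144s^3},\frac{L\epsilon}{2Hp^3}\Big\},\qquad\tau=\min\big\{1,\sqrt{\kappa\zeta/32}\big\},\qquad v=\tau(e_u+e_{u'}),$$
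omitting the second term in $\zeta$ when $p=0$.

**Contexts.** For $i\in C\cup U\cup U'$, define the *ordinary* vectors
$$f^i=e_0-\frac{\omega_0}{\omega_i}e_i\quad(i\notin C_1),\qquad f^i=e_0-\frac{\omega_0}{2\omega_i}(e_i+e_{i'})\quad(i\in C_1).$$
For $i\in C_1$, define two *rare* vectors $f^i\pm\frac12(e_i-e_{i'})$. Under $\mathcal F$, each rare vector has probability $p^2\zeta/2$. The ordinary vectors share the remaining mass $1-p^3\zeta\ge1/2$ equally. There are at most $2s$ of them, so each has probability at least $1/(4s)$.

Since $\omega_0/\omega_i\le1/3$ for $i\neq0$, these vectors and $\bar f+v$ lie in $[-1,1]^d$. Every vector in the support of $\mathcal F$ is orthogonal to $\omega$.

**The two MDPs.** Let $S=\{0\}\cup C\cup U$. The reward vectors of $M$ and $M'$ are
$$\theta=\tfrac12e_0+\tfrac18\omega_S,\qquad\theta'=\tfrac12e_0-\tfrac18\omega_{S^c}.$$
Both $\omega_S$ and $\omega_{S^c}$ have $\ell_1$ norm at most $3$. Also $\theta-\theta'=\omega/8$ and $\langle v,\theta\rangle=-\langle v,\theta'\rangle=\tau/8$.

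The channel strengths are $\gamma_i=2|C|/L$ on $C_1$ and $\gamma_i=1/2$ on $C\setminus C_1$. Channel $i$ reads coordinate $i$, except that in $M'$ each channel $i\in C_1$ reads $i'$. Thus $M$ has support $S$. The support of $M'$ is obtained by replacing $U$ with $U'$ and $C_1$ with its twins, so it also has size $s$.

**Rank and conditioning.** In both MDPs, $W$ has rank $|C|+2=s-q$. In $M$, take $J_\star=U\setminus\{u\}$, and call $\|c\|_1+\|b\|_1$ the cost of a representation in Assumption 3.

By Lemma 1(a), $e_0$ has cost $1$, each $e_i$ with $i\in C_1$ has cost $L/2$, and each other $e_i$ with $i\in C\cup J_\star$ has cost at most $2s$. Therefore
$$e_u=8\theta-(4+\omega_0)e_0-\sum_{i\in C\cup J_\star}\omega_ie_i$$
has cost at most $13+2s+L/2\le L$. In $M'$, take $J_\star=U'\setminus\{u'\}$ and solve for $e_{u'}$ in the definition of $\theta'$. The same bound applies.

**Coverage.** Lemma 1(b) handles $M'$, so it remains to verify (4). Let $z$ be $k$-sparse and put $y_i=z_i/\omega_i$. Let $E$ be the largest value of $|\langle f^i,z\rangle|/\omega_0$ over ordinary vectors. Thus
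$$|y_0-y_i|\le E\quad(i\in (C\setminus C_1)\cup U\cup U'),\qquad\Big|y_0-\frac{y_i+y_{i'}}2\Big|\le E\quad(i\in C_1).$$
Let $G=\max_{i\in C_1}|y_i-y_{i'}|/2$, with $G=0$ if $p=0$.

The vector $z$ vanishes on at least one of the $k+1$ coordinates. Whichever coordinate this is, we obtain $|y_0|\le E+G$. Hence
$$\langle v,z\rangle^2=\tau^2(y_u+y_{u'})^2\le4\tau^2(2E+G)^2\le8\tau^2(4E^2+G^2).$$
The two rare vectors attaining $G$ have inner products $\langle f^i,z\rangle\pm G/p$ with $z$. Therefore
$$\|z\|_{\mathcal F}^2\ge\frac{\omega_0^2E^2}{4s}+\zeta G^2\ge\zeta(4E^2+G^2).$$
Since $8\tau^2\le\kappa\zeta/4$, condition (4) follows.

**Indistinguishability.** All features visited by the behaviour policy are orthogonal to $\theta-\theta'$. The conditional reward laws in the data therefore agree.

If $p=0$, the kernels agree as well, so the data have the same law in $M$ and $M'$. One of the events $\{\rho(\hat\pi)\le1/2\}$ and $\{\rho(\hat\pi)>1/2\}$ has probability at least $1/2$. By Lemma 1, it gives a gap of at least $H\tau/128$ in $M$ or in $M'$, respectively. This proves Theorem 1.

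If $p\ge1$, the kernels differ only at rare contexts, where their total variation distance is $\gamma_i/(2|C|)=1/L$. Each stage has a rare context with probability at most $p^3\zeta/2$. Coupling stage by stage, a trajectory of $M$ and one of $M'$ differ with probability at most $Hp^3\zeta/(2L)\le\epsilon/4$.

Couple $N$ such pairs independently. By Markov's inequality, at most $\epsilon N$ pairs differ with probability at least $3/4$. In $M'$, the adversary draws the coupled sample conditionally on the observed one and substitutes it whenever the budget allows. In $M$, it does nothing. Then
$$\mathbb P_M(\rho(\hat\pi)\le1/2)+\mathbb P_{M'}(\rho(\hat\pi)>1/2)\ge3/4 .$$
So in one MDP the gap is at least $H\tau/128$ with probability at least $3/8$. Substituting $\tau$ proves Theorem 2. ∎

### B.3 Proof of Corollary 1

Start from Section B.2 with $p=0$ and $q=s-2$, so that $C$ is empty.

(a) Enlarge $U'$ to size $s+1$. There are now $2s+1$ coordinates and $2s$ ordinary vectors, and the norm bounds still hold. The same argument gives coverage of order $2s$ in the $s$-sparse MDP $M$. The MDP $M'$ is $(s+2)$-sparse and has coverage of every order. Their data laws agree.

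(b) Instead, add $s-1$ channels of strength $1/2$. They read the coordinates of $U$ in $M$ and those of $U'$ in $M'$. By Lemma 1(a), both MDPs satisfy Assumption 3 with $q=0$ and $L=2s$. Condition (4) is unchanged. Features do not depend on the signal, so the joint law of features, actions and rewards is the same in both MDPs.

In each case, conclude as in Theorem 1. ∎

### B.4 Proof of Theorem 3

In 1-in-3-SAT, an assignment must make exactly one literal true in each three-literal clause. We use the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Schaefer (1978). Under randomised ETH, they give $\beta>0$ such that $n$-variable 1-in-3-SAT has no bounded-error algorithm with running time $2^{\beta n}\mathrm{poly}(n)$.

**Construction.** Start from Section B.2 with $p=0$, but set $\tau=1$. Split the variables into $q+1$ nearly equal blocks indexed by $U'$. Replace each coordinate $i\in U'$ by copies $(i,\chi)$, one for each assignment $\chi$ to block $i$. In the vectors $f^i$ and $v$, replace $e_i$ by $\sum_\chi e_{i,\chi}$.

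For a clause $\Gamma$, let $n_\Gamma(i,\chi)$ count its literals in block $i$ that $\chi$ makes true. Add the context
$$f^\Gamma=e_0-\sum_{i\in U'}\sum_\chi\frac{\omega_0}{\omega_i}\,n_\Gamma(i,\chi)\,e_{i,\chi}.$$
Its entries outside coordinate $0$ lie in $[-1,0]$.

Let $\mathcal F$ be uniform on the $n_0=\mathrm{poly}(n)$ ordinary and clause vectors, and put $\kappa=3600s^2n_0$. Define $M$ with the same $\theta$ and channels as before. It satisfies Assumptions 1 and 3, and we can simulate it without solving the formula.

**Unsatisfiable formulas.** We verify (4) for $M$. Let $\|z\|_0\le s+q+1$. Put $y_i=z_i/\omega_i$ for $i\in S$ and $y_{i,\chi}=z_{i,\chi}/\omega_i$. Let $E$ be the largest value of $|\langle f,z\rangle|/\omega_0$ over the support of $\mathcal F$. We claim that $|y_0|\le4E$.

Otherwise, rescale so that $y_0=1$ and $E<1/4$. The ordinary vectors force all $s$ coordinates of $S$ to be nonzero, as well as at least one copy in each of the $q+1$ blocks. This exhausts the support of $z$. Hence block $i$ has exactly one nonzero copy $\chi_i$, and $|y_{i,\chi_i}-1|\le E$. For every clause,
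$$\Big|1-\sum_in_\Gamma(i,\chi_i)\Big|\le E+3E<1 .$$
The sum is an integer, so it equals $1$. Then $(\chi_i)_i$ satisfies the formula, a contradiction.

The claim gives $|\langle v,z\rangle|=|y_u+\sum_\chi y_{u',\chi}|\le10E$. Also $\|z\|_{\mathcal F}^2\ge E^2/(9s^2n_0)$, so (4) holds. By Lemma 1(c), a successful learner returns $\rho(\hat\pi)>3/4$.

**Satisfiable formulas.** Let $(\chi_i)_i$ be a solution. Define $M'$ with the same transitions and
$$\theta'=\tfrac12e_0-\tfrac18\sum_{i\in U'}\omega_ie_{i,\chi_i}.$$
Then $\theta-\theta'$ is orthogonal to every ordinary and clause vector. Data simulated from $M$ therefore have exactly the law of data from $M'$. As in Section B.2, $M'$ satisfies all three assumptions. By Lemma 1(b), a successful learner returns $\rho(\hat\pi)<1/4$.

**Running time.** Run the learner on data simulated from $M$, and estimate $\rho(\hat\pi)$ from a constant number of sampled actions. This decides the formula with bounded error. The tables have size $d\cdot\mathrm{poly}(n)$, and
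$$d\le s+(q+1)2^{\lceil n/(q+1)\rceil}.$$
For fixed $s$ and $q\ge1/\beta$, we have $d\le d^{\beta q}=O(2^{\beta n})$. The total time is $2^{\beta n}\mathrm{poly}(n)$, a contradiction. ∎

## C Proof of Section 5

Let $\mathcal E=\{0,\pm e_1,\dots,\pm e_d\}$. Let $\Pi$ contain the log-linear policies whose parameter at each stage is $\eta$ times a sum of $T$ elements of $\mathcal E$. Every iterate $\pi_t$ belongs to $\Pi$.

For weights with $\|w_h\|_1\le\Lambda$ for all $h$, define
$$z_h^\pi(w)=\frac1D\Big(w_h-\theta_h-\mu_h\big(\langle\phi_{h+1}^\pi,w_{h+1}\rangle\big)\Big).$$
Then $\|z_h^\pi(w)\|_1\le(\Lambda+B+B\Lambda)/D\le1$ and $\mathbb E[\Delta_h^\pi(w)\mid x_h,a_h]=\langle\phi_h,z_h^\pi(w)\rangle$.

**Lemma 2.** With probability at least $1-\delta/3$, for all $h$, all $\pi\in\Pi$, all such $w$, and all $\|g\|_1\le1$,
$$\Big|\widehat{\mathbb E}F_h^\pi(w,g)-2g^\top\Sigma_hz_h^\pi(w)+\|g\|_{\Sigma_h}^2\Big|\le\tfrac12\|g\|_{\Sigma_h}^2+\alpha .$$

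The proof is in Appendix D.

*Proof of Theorem 4.* Work on the events of Proposition 1 and Lemma 2.

**Pessimism.** Let $\pi\in\Pi$ and $w_h^\pi=\theta_h+\mu_h(V_{h+1}^\pi)$. These weights are supported on $S\subseteq K_h(J_\star)$, have $\ell_1$ norm at most $\Lambda$, and satisfy $z_h^\pi(w^\pi)=0$. Lemma 2 gives $\widehat{\mathbb E}F_h^\pi(w^\pi,g)\le\alpha$ for all $\|g\|_1\le1$. Hence $w^\pi$ is feasible in (3), and
$$\langle\phi_1^{\pi_t}(x_1),w_{t,1}\rangle\le V_1^{\pi_t}(x_1). \tag{5}$$

**Bellman error.** Put $z_{t,h}=z_h^{\pi_t}(w_t)$. Taking $g=z_{t,h}$ in Lemma 2 and using feasibility gives $\|z_{t,h}\|_{\Sigma_h}^2\le6\alpha$. This vector is supported on $K_h(J)\cup S$, where $J$ is the set chosen by the critic. By Proposition 2,
$$\big|\mathbb E_{\pi_\star}\langle\phi_h,z_{t,h}\rangle\big|\le\|z_{t,h}\|_{\Sigma_{\star,h}}\le\sqrt{22\kappa L\alpha}. \tag{6}$$

**Suboptimality decomposition.** Let $A_{t,h}=\mathbb E_{\pi_\star}[\phi_h^{\pi_\star}(x_h)-\phi_h^{\pi_t}(x_h)]$. Telescoping $\langle\phi_h^{\pi_t}(x_h),w_{t,h}\rangle$ along a trajectory of $\pi_\star$ gives
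$$V_1^\star(x_1)-\langle\phi_1^{\pi_t}(x_1),w_{t,1}\rangle=\sum_h\langle A_{t,h},w_{t,h}\rangle-D\sum_h\mathbb E_{\pi_\star}\langle\phi_h,z_{t,h}\rangle. \tag{7}$$

**Actor convergence.** At each stage and state, the actor runs exponential weights on the gains $\langle\phi(x,a),\tilde w_{t,h}\rangle\in[-1,1]$. Its regret is at most $\log|\mathcal A|/\eta+\eta T/2\le\sqrt{2\ell T}$. Averaging over the states of $\pi_\star$ gives
$$\sum_{t,h}\langle A_{t,h},\tilde w_{t,h}\rangle\le H\sqrt{2\ell T}.$$
Conditionally on the data and earlier rounds, $\sum_h\langle A_{t,h},\tilde w_{t,h}\rangle$ lies in $[-2H,2H]$ and has mean $\Lambda^{-1}\sum_h\langle A_{t,h},w_{t,h}\rangle$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}\ge1-\delta/3$,
$$\sum_{t,h}\langle A_{t,h},w_{t,h}\rangle\le3\Lambda H\sqrt{2\ell T}. \tag{8}$$

**Combining the bounds.** Average (7) over $t$ and apply (5), (6) and (8). Since $\ell/T\le\alpha/61$,
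$$\mathrm{SubOpt}(\hat\pi)\le3B^2H^2\sqrt{22\kappa L\alpha}+3BH^2\sqrt{2\ell/T}\le15B^2H^2\sqrt{\kappa L\alpha}.$$

**Running time.** There are at most $(d+1)^q$ sets $J$. For each, screening solves $dH$ linear programs. For fixed $J$, problem (3) is convex because $F_h^\pi(w,g)$ is affine in $w$. Separation amounts to maximising a concave quadratic over the $\ell_1$ ball, so the ellipsoid method applies. The true solutions satisfy the residual constraints in (1) and (3) with slack. Inverse-polynomial numerical accuracy therefore suffices. ∎

## D Technical Lemma

*Proof of Lemma 2.* Let $\widetilde{\mathbb E}$ be the average over the clean sample. Let $\mathcal N$ be the set of averages of $T$ elements of $\mathcal E$.

**Step 1: A finite class.** Fix $h$, the stage policy $\pi_{h+1}$, a vector $g\in\mathcal N$, and one coordinate $Z$ of $(\phi_h,R_h,\phi_{h+1}^\pi(x_{h+1}))$. The variable $\langle\phi_h,g\rangle Z$ lies in $[-1,1]$ and has second moment at most $\|g\|_{\Sigma_h}^2$. By Bernstein's inequality, with probability at least $1-2e^{-2T\ell}$,
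$$\big|(\widetilde{\mathbb E}-\mathbb E)[\langle\phi_h,g\rangle Z]\big|\le\sqrt{\frac{4T\ell\|g\|_{\Sigma_h}^2}N}+\frac{8T\ell}{3N}\le\frac{\|g\|_{\Sigma_h}^2}6+\frac{10T\ell}N. \tag{9}$$
There are at most $H(2d+1)^{2T+1}$ choices. By the definition of $\ell$, (9) holds for all of them with probability at least $1-\delta/3$.

**Step 2: The whole $\ell_1$ ball.** Any $g$ with $\|g\|_1\le1$ is the mean of a distribution on $\mathcal E$. The average $\tilde g\in\mathcal N$ of $T$ independent draws has mean $g$. Since the diagonal of $\Sigma_h$ is at most $1$, we have $\mathbb E_{\tilde g}\|\tilde g\|_{\Sigma_h}^2\le\|g\|_{\Sigma_h}^2+1/T$.

The left side of (9) is convex in $g$. Averaging over $\tilde g$ and using $\sqrt N\le T\le2\sqrt N$ gives
$$\big|(\widetilde{\mathbb E}-\mathbb E)[\langle\phi_h,g\rangle Z]\big|\le\frac{\|g\|_{\Sigma_h}^2}6+\frac{20\ell+1/6}{\sqrt N}.$$

**Step 3: Residuals and corruption.** The variable $2\Delta_h^\pi(w)-\langle\phi_h,g\rangle$ is a linear combination of the coordinates $Z$, with coefficients of $\ell_1$ norm at most $3$. Hence
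$$\big|(\widetilde{\mathbb E}-\mathbb E)F_h^\pi(w,g)\big|\le\tfrac12\|g\|_{\Sigma_h}^2+61\ell/\sqrt N .$$
On every trajectory, clean or corrupted, $|F_h^\pi(w,g)|\le3$. Replacing $\widetilde{\mathbb E}$ by $\widehat{\mathbb E}$ therefore costs at most $6\epsilon$. Finally, $\mathbb EF_h^\pi(w,g)=2g^\top\Sigma_hz_h^\pi(w)-\|g\|_{\Sigma_h}^2$. ∎
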